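# The Projection Complexity of Max-Structured Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order methods for max-structured non-convex problems use two resources: gradients of the coupling function, and Bregman proximal projections (BPPs) for the two non-smooth terms. Existing methods solve on the order of $\varepsilon^{-3}$ BPPs to find an $\varepsilon$-near-stationary point, while existing lower bounds count only gradients. We ask how many BPPs are necessary, and show that the answer depends on the dual geometry. In the Euclidean geometry, $\Omega(\varepsilon^{-3})$ primal and $\Omega(\varepsilon^{-3})$ dual BPPs are needed, even by randomized methods that know the coupling function completely. In the entropic geometry of distributionally robust learning, both numbers are $\widetilde\Theta(\varepsilon^{-8/3})$. The upper bound comes from a level method for convex-concave problems whose iterates are entropy-regularized Steiner points. On bilinear problems with two black-box proximal terms, it attains a gap of $\widetilde O(T^{-3/2})$ after $T$ BPPs, where standard primal-dual methods attain $O(T^{-1})$.

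## 1. Introduction.

We study how often the two non-smooth terms of a max-structured problem must be accessed in order to find a near-stationary point. We begin with the problem and the cost model.

### 1.1. Problem statement.

Following Zhao [21], consider
$$
q^*:=\inf_{x\in\mathbb R^d}\{q(x):=f(x)+r(x)\},\qquad f(x):=\max_{y\in\mathcal Y}\ \Phi(x,y)-g(y). \tag{1.1}
$$
Here $r$ and $g$ are proper, closed and convex, with domains $\mathcal X$ and $\mathcal Y$, and $\mathcal Y$ is bounded. We are given $x_1\in\mathcal X$ with $q(x_1)-q^*\le\Delta_q$. An unmarked norm is Euclidean, and $\Delta_n$ is the unit simplex in $\mathbb R^n$, where $n\ge2$. Except in the Euclidean lower bound, we make two assumptions.

**Assumption 1.1 (Simplex structure).** The set $\mathcal Y$ lies in $\Delta_n$ and contains a positive vector, and $\Phi(x,y)=\sum_{i=1}^n y_i\ell_i(x)$.

**Assumption 1.2 (Regularity of the losses).** Each $\ell_i:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient and is $\gamma$-weakly convex, where $0<\gamma\le L$. For some $G>0$, we have $\|\nabla\ell_i(x)-\nabla\ell_j(x)\|\le G$ for all $i,j$ and $x\in\mathcal X$.

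The constants $L$ and $G$ play the roles of $L_{xx}$ and $L_{xy}$ in [21], with the $\ell_1$ norm on the dual space. Unlike [21], we allow $\nabla\Phi$ to be evaluated anywhere in $\mathbb R^d\times\Delta_n$.

### 1.2. Applications.

The assumptions cover the first two applications in [21].

**Example 1.1 (Distributionally robust learning).** Let $\ell_i$ be the loss on the $i$-th sample and $\mathcal Y$ an ambiguity set of distributions. If $\mathcal Y$ is a Wasserstein ball, then each Kullback–Leibler projection onto it is itself a transport problem.

**Example 1.2 (Constrained finite minimax).** Let $\mathcal Y=\Delta_n$, let $g=0$, and let $r$ be the indicator of $\mathcal X$. Then (1.1) minimizes $\max_i\ell_i$ over a set that may be available only through a projection routine.

### 1.3. Convergence criterion: near-stationary point.

For $0<\lambda<\gamma^{-1}$, let $\mathsf{prox}(q,x,\lambda)$ minimize $q+\|\cdot-x\|^2/(2\lambda)$. As in [21], a point $x\in\mathcal X$ is *$\varepsilon$-near-stationary* ($\varepsilon$-NS) if
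$$\|x-\mathsf{prox}(q,x,\lambda)\|\le\lambda\varepsilon\quad\text{for some such }\lambda.$$

### 1.4. Measure of computational cost.

Given a vector $\xi$ and a number $\beta>0$, a *primal BPP* and a *dual BPP* return, respectively,
$$
\arg\min_x\ r(x)+\langle\xi,x\rangle+\tfrac\beta2\|x\|^2,\qquad
\arg\min_y\ g(y)+\langle\xi,y\rangle+\beta\sum_i y_i\ln y_i .
$$
Zhao [21, Section 1.4] identifies gradients and BPPs as the two costs of a method. He then counts only gradients, because his method uses the two in fixed proportion. Other methods need not do so, which raises the following question.

> *If $r$ and $g$ are accessible only through their BPPs, how many BPPs does an $\varepsilon$-NS point require?*

We count primal and dual BPPs separately. We also count the primal gradients $\nabla_x\Phi$ and the dual gradients $\nabla_y\Phi$. As usual in oracle complexity, computation on information already received is free. The notation $\widetilde O$ hides logarithms of $n$ and of the problem parameters.

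### 1.5. Related work.

*Methods for (1.1).* The methods of Drusvyatskiy and Paquette [5], Thekumparampil et al. [17] and Zhao [21] take $\widetilde O(\varepsilon^{-3})$ gradients and proximal steps in their respective settings. In the Euclidean setting, Pan, Zheng and Li [15] removed the logarithms and proved a matching lower bound for deterministic methods; see also Wu, Gu and Yang [20]. In those lower bounds the feasible sets are known and $\Phi$ is hidden, so they do not restrict the number of projections.

*Saving projections.* Mirror-Prox [14] and primal-dual splitting [4] solve convex-concave problems to accuracy $\delta$ with $O(\delta^{-1})$ BPPs. The projection-efficient subgradient method of [18] also uses $O(\delta^{-1})$ projections. Projection-free methods, such as [6], replace the BPP by a different oracle.

*Matrix games.* Karmarkar, O'Carroll and Sidford [7, 8] solve games between a Euclidean ball and a simplex with $\widetilde O(\delta^{-2/3})$ matrix-vector products. This matches the deterministic lower bound of Kornowski and Shamir [9], and it already suggests the exponent $8/3$ for *gradients*. In that model the sets are known and auxiliary games over them are solved free of charge, so the number of BPPs is not controlled. We borrow their observation that the game matrix has bounded Frobenius norm in the local geometry of the simplex.

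*Sources of our techniques.* Level methods are due to Lemaréchal, Nemirovskii and Nesterov [10], and separating half-spaces built from forward-backward steps appear in Solodov and Tseng [16]. Lemma 3.2 adapts the movement bound for Steiner points of Bubeck et al. [2]. Level methods with stable centers were recently used with gradient oracles over $\ell_1$ balls [12, 13]. Lemma 3.3 is the Rademacher–Menshov argument. Our lower bound uses alternating chains [1], randomly hidden links with flat regions [3, 19], and inner chains inserted into a non-convex chain [11, 15].

### 1.6. Main contributions.

First, under Assumptions 1.1 and 1.2, we find an $\varepsilon$-NS point with
$$\widetilde O\big(\gamma G^{2/3}\Delta_q\,\varepsilon^{-8/3}+L\Delta_q\,\varepsilon^{-2}\big)$$
BPPs and gradients of each kind, for $\varepsilon^2\le\gamma\Delta_q$ (Theorem 4.1). To our knowledge, this is the first BPP bound for this problem with an exponent below $3$ and only logarithmic dependence on the dimensions.

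Second, we develop a convex-concave solver in which the coupling contributes $\widetilde O(T^{-3/2})$ to the gap after $T$ BPPs (Theorem 5.1). Its new ingredient is an entropy-regularized Steiner point whose covariance follows the running maximum of the dual iterates.

Third, we prove lower bounds on each of the two BPP counts (Theorem 6.1). They hold for randomized methods that know $\Phi$ and may use arbitrary distance generating functions. For the simplex, they match our leading term in all parameters, up to logarithms. For the Euclidean ball, they show that the exponent $3$ cannot be improved.

**Table 1.** Leading terms for couplings that are affine in $y$. The common factor $\Delta_q$ is omitted.

| Dual geometry | Result | Primal BPPs | Dual BPPs |
|---|---|---|---|
| Either | Zhao [21] | $\widetilde O(\sqrt{\gamma L}\,G\varepsilon^{-3})$ | $\widetilde O(\gamma G\varepsilon^{-3})$ |
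| Simplex | Theorem 4.1 | $\widetilde O(\gamma G^{2/3}\varepsilon^{-8/3})$ | $\widetilde O(\gamma G^{2/3}\varepsilon^{-8/3})$ |
| Simplex | Theorem 6.1 | $\Omega(\gamma G^{2/3}\varepsilon^{-8/3})$ | $\Omega(\gamma G^{2/3}\varepsilon^{-8/3})$ |
| Euclidean unit ball | Theorem 6.1 | $\Omega(\gamma G\varepsilon^{-3})$ | $\Omega(\gamma G\varepsilon^{-3})$ |

### 1.7. Organization.

Sections 2 and 3 define the regularized Steiner point and state its properties. Section 4 reduces (1.1) to saddle-point problems, and Section 5 solves them. Section 6 contains the lower bounds and can be read independently. Section 7 lists open questions.

## 2. Preliminaries.

Throughout, $C$ denotes an absolute constant that may change between occurrences, and $\Lambda:=2+\ln n$.

### 2.1. Distance generating function and Bregman divergence.

Let $\mathcal Z:=\mathbb R^d\times\Delta_n$. We write $z^x$ and $z^y$ for the two blocks of a vector $z$. For $z=(x,y)$ and $z'=(x',y')$ in $\mathcal Z$, define
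$$
\omega(z):=\tfrac12\|x\|^2+\sum_i y_i\ln y_i,\qquad D(z',z):=\tfrac12\|x'-x\|^2+\mathrm{KL}(y'\|y).
$$
The divergence $D$ is jointly convex. When $y>0$, the inverse Hessian of $\omega$ is the block-diagonal matrix $W(y):=\mathrm{diag}(I,\mathrm{Diag}\,y)$.

We use the standard inequalities
$$
\mathrm{KL}(y'\|y)\ge\tfrac12\|y'-y\|_1^2,\qquad \mathrm{KL}(y'\|y)\ge\|\sqrt{y'}-\sqrt y\|^2, \tag{2.1}
$$
$$
\langle y'-y,\theta\rangle\le \mathrm{KL}(y'\|y)+\sum_i y_i\theta_i^2\qquad\text{if }\|\theta\|_\infty\le1. \tag{2.2}
$$
The last one follows from $\langle y',\theta\rangle\le\mathrm{KL}(y'\|y)+\ln\sum_i y_ie^{\theta_i}$ and from $e^s\le1+s+s^2$ on $[-1,1]$.

### 2.2. Regularized Steiner point.

Call $Q\subseteq\mathcal Z$ *admissible* if it is closed and convex and contains a point with $y>0$. For such a set, let
$$H_Q(\xi):=\max_{z\in Q}\ \langle\xi,z\rangle-\omega(z),$$
and let $z_Q(\xi)$ be the maximizer. By strong convexity, $z_Q=\nabla H_Q$ is $1$-Lipschitz. Its $y$-block is positive, because the entropy has infinite slope at the boundary.

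For $\Sigma\succeq0$ and $\xi\sim N(0,\Sigma)$, define
$$V(Q,\Sigma):=\mathbb E H_Q(\xi),\qquad s(Q,\Sigma):=\mathbb E z_Q(\xi)\in Q.$$
We call $s(Q,\Sigma)$ the *center* of $Q$. For a compact set, removing $\omega$ and taking $\Sigma=I$ gives the classical Steiner point.

## 3. Important lemmas.

The three lemmas below are proved in Appendix A. The first bounds the divergence between centers when the set shrinks and the covariance grows.

**Lemma 3.1.** *Let $Q'\subseteq Q$ be admissible, and let $0\preceq\Sigma\preceq\Sigma'$. Put $s=s(Q,\Sigma)$ and $s'=s(Q',\Sigma')$. Then*
$$D(s',s)\le V(Q,\Sigma)-V(Q',\Sigma')+\operatorname{tr}\big[(\Sigma'-\Sigma)W(s'^{\,y})\big].$$

For a fixed covariance, the center therefore moves by about the *square root* of the drop in $V$ at most. In the seminorm defined by $\Sigma$, the movement is nearly *linear* in that drop.

**Lemma 3.2.** *Let $Q'\subseteq Q$ be admissible and $\xi\sim N(0,\Sigma)$. Put $Y=H_Q(\xi)-H_{Q'}(\xi)$. For every $\rho\ge0$,*
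$$\big\|\Sigma^{1/2}\big(s(Q,\Sigma)-s(Q',\Sigma)\big)\big\|\le\rho\,\mathbb EY+e^{-\rho^2/4}\sqrt{\mathbb EY^2}.$$

The third lemma will show that all the dual centers are dominated by one vector of polylogarithmic mass.

**Lemma 3.3.** *Let $T\ge2$, and let $y_1,\dots,y_T\in\Delta_n$ and $U_1,\dots,U_T\in\mathbb R$ satisfy $\mathrm{KL}(y_{t'}\|y_t)\le U_{t'}-U_t$ for all $t\le t'$. Then*
$$\sum_i\max_{t\le T}y_{t,i}\le2+2\lceil\log_2T\rceil^2(U_T-U_1).$$

## 4. A proximal framework for finding an $\varepsilon$-NS point of (1.1).

The outer loop is an inexact proximal point method, as in [21]. We do not smooth the dual problem, and we compare each new iterate only with points in a small ball.

> **Algorithm 1.** Set $R:=\varepsilon/(2\gamma)$. For $k=1,2,\dots$:
>
> 1. Let $q_k:=q+\gamma\|\cdot-x_k\|^2$. Find $x_{k+1}\in\mathcal X$ such that
> $$q_k(x_{k+1})\le\min_{\|x-x_k\|\le R}q_k(x)+\gamma R^2/16. \tag{4.1}$$
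> 2. If $\|x_{k+1}-x_k\|\le R/2$, return $x_k$.

**Theorem 4.1.** *Under Assumptions 1.1 and 1.2, implement Step 1 by Algorithm 2 of Section 5. Then Algorithm 1 returns an $\varepsilon$-NS point. The numbers of primal BPPs, dual BPPs, primal gradients and dual gradients are all*
$$
O\left(\Big(1+\frac{\gamma\Delta_q}{\varepsilon^2}\Big)\left[\Lambda\Big(\frac G\varepsilon\Big)^{2/3}\ln\Big(2+\frac{\Lambda G}\varepsilon\Big)+\Lambda^{3/2}\frac L\gamma\right]\right).
$$

*Proof.* Suppose that iteration $k$ is the last one, and let $\hat x$ attain the minimum in (4.1). The function $q_k$ is $\gamma$-strongly convex and $x_{k+1}$ lies in the ball. Hence $\|x_{k+1}-\hat x\|\le R/\sqrt8$, and so $\|\hat x-x_k\|<R$. It follows that $\hat x=\mathsf{prox}(q,x_k,1/(2\gamma))$, and $x_k$ is $\varepsilon$-NS.

In every other iteration, (4.1) gives
$$q(x_{k+1})\le q(x_k)+\frac{\gamma R^2}{16}-\frac{\gamma R^2}4=q(x_k)-\frac{3\varepsilon^2}{64\gamma}.$$
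Thus there are at most $1+22\gamma\Delta_q/\varepsilon^2$ iterations.

To implement Step 1, substitute $x_k+Rx$ for $x$ and divide the objective by $GR$. This gives problem (5.1) below, with
$$c_i(x)=\frac{\ell_i(x_k+Rx)+\gamma R^2\|x\|^2}{GR},\qquad \bar L=\frac{3LR}G,\qquad\delta=\frac\varepsilon{32G}.$$
BPPs for the rescaled non-smooth terms are BPPs for $r$ and $g$, and the guarantee (5.2) implies (4.1). Since $\bar L/\delta=48L/\gamma$, the hypothesis of Theorem 5.1 holds for some $T$ of the order of the expression in square brackets. ∎

## 5. A level method for solving convex-concave saddle-point problems.

### 5.1. Problem setup.

Let $r$ and $g$ be as above, and consider
$$\min_x\max_y\ \{S(x,y):=r(x)+\langle y,c(x)\rangle-g(y)\}. \tag{5.1}$$
Each $c_i:\mathbb R^d\to\mathbb R$ is convex with an $\bar L$-Lipschitz gradient, where $\bar L\ge0$. We normalize so that $\|\nabla c_i(0)-\nabla c_1(0)\|\le1$ for all $i$. Let $\mathcal B$ be the Euclidean unit ball. We seek $(\bar x,\bar y)\in\mathcal X\times\mathcal Y$ with
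$$S(\bar x,y)-S(x,\bar y)\le\delta\qquad\text{for all }x\in\mathcal X\cap\mathcal B,\ y\in\mathcal Y. \tag{5.2}$$

Write $J(x)$ for the Jacobian of $c$, and put $F(x,y):=(J(x)^\top y,-c(x))$. For a unit vector $p$ and a step $h>0$, define the finite difference $\dot c(p)\in\mathbb R^n$ by
$$\dot c_i(p):=\big[(c_i-c_1)(hp)-(c_i-c_1)(0)\big]/h.$$

### 5.2. Algorithm statement.

> **Algorithm 2.**
>
> **Input:** $\delta>0$ and an integer $T\ge2$.
>
> **Define:**
> $$\tau:=\lceil\log_2T\rceil,\quad \eta:=\frac1{7\tau},\quad \beta:=22\sqrt\Lambda\Big(\bar L+\frac{\tau^{3/2}}{\sqrt T}\Big),\quad h:=\frac1{(1+\bar L)\sqrt{2T}}.$$
>
> **Initialize:** $Q_1:=\mathcal Z$, $E_1:=\{0\}\subseteq\mathbb R^d$, $A_1:=0\in\mathbb R^{n\times d}$ and $\mu_1:=0\in\mathbb R^n$.
>
> **For** $t=1,\dots,T$:
>
> 1. *Center.* Let
> $$s_t:=s\Big(Q_t,\ \eta^2\,\mathrm{diag}\big(A_t^\top\mathrm{Diag}(\mu_t)A_t,\ A_tA_t^\top\big)\Big).$$
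> Choose $z_t=(x_t,y_t)\in E_t\times\Delta_n$ such that
> $$\|x_t-s_t^x\|\le1/T,\qquad y_t\ge(1-1/T)s_t^y. \tag{5.3}$$
> 2. *Project.* Compute
> $$w_t:=\arg\min_{z=(x,y)}\ r(x)+g(y)+\langle F(z_t),z\rangle+\beta D(z,z_t),$$
> $$\nu_t:=F(w_t)-F(z_t)+\beta\big(\nabla\omega(z_t)-\nabla\omega(w_t)\big).$$
> 3. *Test.* If some $\lambda\in\Delta_t$ satisfies $\sum_{j\le t}\lambda_j\langle\nu_j,w_j-z\rangle\le\delta$ for all $z\in\mathcal B\times\Delta_n$, return $\sum_j\lambda_jw_j$.
> 4. *Update.* With the maximum taken coordinatewise, set
> $$Q_{t+1}:=\{z\in Q_t:\langle\nu_t,w_t-z\rangle\ge\delta\},\qquad \mu_{t+1}:=\max\{\mu_t,y_t\},$$
> $$E_{t+1}:=E_t+\mathrm{span}\{w_t^x,\nu_t^x\},\qquad A_{t+1}:=A_t+\sum_p\dot c(p)p^\top.$$
> The sum runs over an orthonormal basis of $E_{t+1}\cap E_t^\perp$.

Each iteration uses one primal BPP, one dual BPP, two primal gradients and at most four dual gradients. For bilinear problems, the step size $1/\beta$ is about $\sqrt T$ times that of Mirror-Prox. The stability of the centers is what permits such long steps.

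If the test fails, the minimax theorem gives a point of $\mathcal B\times\Delta_n$ that satisfies all $t$ cuts strictly. Hence $Q_{t+1}$ is admissible and meets $\mathcal B\times\Delta_n$.

**Remark 5.1.** Step 1 makes no oracle calls. We show below that $s_t^x\in E_t$, so the deterministic choice $z_t=s_t$ is allowed. Alternatively, average independent samples of $z_{Q_t}(\xi)$, and mix the $y$-block with the uniform vector, giving the latter weight $1/T$. Condition (5.3) then holds once the average is within $1/(nT)$ of its mean. By Chebyshev's inequality, polynomially many samples in $n$ and $T$ ensure this in all iterations with high probability. Each sample solves an explicit convex program with at most $T$ cuts.

### 5.3. Convergence results of Algorithm 2.

**Theorem 5.1.** *There is an absolute constant $C_0$ such that, if*
$$\delta>C_0\Lambda^{3/2}\Big(\frac{\bar L}T+\Big(\frac\tau T\Big)^{3/2}\Big),$$
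*then Algorithm 2 stops within $T$ iterations and its output satisfies (5.2).*

For the next two lemmas, fix a run in which all $T$ tests fail. Let $P_t$ be the orthogonal projector onto $E_t$, and put
$$A:=A_{T+1},\qquad\mu:=\mu_{T+1},\qquad M:=\|\mu\|_1.$$
Then $A_t=AP_t$. Let $\alpha_i\in\mathbb R^d$ be the $i$-th row of $A$. There are at most $2T$ finite differences, and each has entrywise error at most $\bar Lh$. Therefore
$$\big\|\alpha_i-P_{T+1}(\nabla c_i(0)-\nabla c_1(0))\big\|\le\min\{1,\bar L\},\qquad\|\alpha_i\|\le2. \tag{5.4}$$

The covariances in Step 1 need not increase with $t$. For the analysis we replace them by
$$\Sigma_t:=\eta^2\,\mathrm{diag}\big(A^\top\mathrm{Diag}(\mu_t)A,\ AP_tA^\top\big),\qquad 0=\Sigma_1\preceq\Sigma_2\preceq\cdots.$$
This does not change the centers. Indeed, $Q_t$ is invariant under translations by $E_t^\perp\times\{0\}$, so
$$z_{Q_t}(\xi)=z_{Q_t}(P_t\xi^x,\xi^y)+\big((I-P_t)\xi^x,0\big).$$
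The first term has its $x$-block in $E_t$, and the second has mean zero. If $\xi\sim N(0,\Sigma_t)$, then $(P_t\xi^x,\xi^y)$ has the covariance used in Step 1. Thus $s_t=s(Q_t,\Sigma_t)$. The same identity shows that every center of $Q_t$ has its $x$-block in $E_t$.

Write $V_t:=V(Q_t,\Sigma_t)$ and $V_t^+:=V(Q_{t+1},\Sigma_t)$, and note that $V_t\ge V_t^+$.

**Lemma 5.1.** *We have*
$$M\le4\tau^2\Lambda,\qquad\sum_{t\le T}(V_t-V_t^+)\le2\Lambda,\qquad\max_{t\le T}\|s_t^x\|\le2\sqrt\Lambda.$$

*Proof.* Let $\kappa_t:=\operatorname{tr}[\Sigma_tW(2\mu)]$ and $U_t:=\kappa_t-V_t$. By (5.4), $0=\kappa_1\le\kappa_t\le12\eta^2M$. By (5.3), $s_t^y\le2\mu$ for all $t\le T$. Hence Lemma 3.1 gives
$$D(s_{t'},s_t)\le U_{t'}-U_t\qquad(t\le t'\le T). \tag{5.5}$$
Applied to $(Q_{t+1},\Sigma_t)$ and $(Q_{t+1},\Sigma_{t+1})$, it also gives $V_{t+1}-V_t^+\le\kappa_{t+1}-\kappa_t$ for $t<T$.

We have $V_1=\ln n$. All the sets $Q_t$ meet $\mathcal B\times\Delta_n$, on which $\omega\le\frac12$, so $V_t,V_t^+\ge-\frac12$. Consequently, both $U_T-U_1$ and $\sum_t(V_t-V_t^+)$ are at most
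$$\bar U:=\ln n+\tfrac12+12\eta^2M.$$

By (5.3), $y_t-(1-1/T)s_t^y$ is nonnegative and has mass $1/T$. Lemma 3.3 and (5.5) now yield
$$M\le1+\sum_i\max_t s_{t,i}^y\le3+2\tau^2\bar U\le2\tau^2\Lambda+\tfrac{24}{49}M.$$
It follows that $M\le4\tau^2\Lambda$, and then that $\bar U\le2\Lambda$. Finally, $s_1^x=0$, so $\frac12\|s_t^x\|^2\le D(s_t,s_1)\le2\Lambda$. ∎

The next lemma finds an iteration in which the center moves by about $T^{-1/2}$, while the coupling sees a movement of only about $T^{-1}$.

**Lemma 5.2.** *There exist $t\le T$ and $z^+\in Q_{t+1}$ such that $(u,v):=z_t-z^+$ satisfies $u\in E_{t+1}$ and*
$$
D(z^+,z_t)\le\vartheta:=\frac{14\Lambda}T,\qquad
\sum_iy_{t,i}(Au)_i^2+\|P_{t+1}A^\top v\|^2\le\frac{C\tau^3\Lambda^2}{T^2}.
$$

*Proof.* Put $\sigma_{t,i}:=\|(P_{t+1}-P_t)\alpha_i\|\le2$. Then
$$\sum_t\|\mu_{t+1}-\mu_t\|_1=M,\qquad\sum_t\sum_i\mu_i\sigma_{t,i}^2\le4M.$$
By Lemma 5.1 and averaging, some $t$ satisfies all of
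$$V_t-V_t^+\le\frac{6\Lambda}T,\qquad\|\mu_{t+1}-\mu_t\|_1\le\frac{3M}T,\qquad\sum_i\mu_i\sigma_{t,i}^2\le\frac{12M}T. \tag{5.6}$$
Set $z^+:=s(Q_{t+1},\Sigma_t)$, so that $u\in E_{t+1}$. From (5.3) and Lemma 3.1,
$$D(z^+,z_t)\le2D(z^+,s_t)+3/T\le2(V_t-V_t^+)+3/T\le\vartheta.$$

Next let $\xi\sim N(0,\Sigma_t)$ and $Y:=H_{Q_t}(\xi)-H_{Q_{t+1}}(\xi)$. Bound $H_{Q_t}$ above by $H_{\mathcal Z}$, and bound $H_{Q_{t+1}}$ below using a point of $Q_{t+1}\cap(\mathcal B\times\Delta_n)$. This gives
$$0\le Y\le\|\xi^x\|^2+2\|\xi^y\|_\infty+\ln n+1.$$
We have $\mathbb E\|\xi^x\|^2\le4\eta^2M\le\Lambda$, and every entry of $\xi^y$ has variance at most $1$. Standard Gaussian moment bounds therefore give $\mathbb EY^2\le C\Lambda^2$.

Lemma 3.2 with $\rho=2\sqrt{\ln T}$ shows that
$$\|\Sigma_t^{1/2}(s_t-z^+)\|\le C\sqrt\tau\,\Lambda/T.$$
By (5.3), $\|y_t-s_t^y\|_1\le2/T$, so $\|\Sigma_t^{1/2}(z_t-s_t)\|^2\le\eta^2(4M+16)/T^2$. Combining these two bounds and dividing by $\eta^2$, we obtain
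$$\sum_i\mu_{t,i}(Au)_i^2+\|P_tA^\top v\|^2\le C\tau^3\Lambda^2/T^2. \tag{5.7}$$

It remains to replace $\mu_t$ by $y_t$ and $P_t$ by $P_{t+1}$. Since $y_t\le\mu_{t+1}$ and $\|Au\|_\infty^2\le8\vartheta$, the first replacement adds at most $24M\vartheta/T$.

For the second, let $\chi_i:=\big|\sqrt{y_{t,i}}-\sqrt{y_{t,i}-v_i}\big|$. Then $|v_i|\le2\sqrt{\mu_i}\,\chi_i+\chi_i^2$, and $\|\chi\|^2\le\vartheta$ by (2.1). By (5.6) and the Cauchy–Schwarz inequality,
$$\|(P_{t+1}-P_t)A^\top v\|\le\sum_i|v_i|\sigma_{t,i}\le2\sqrt{12M\vartheta/T}+2\vartheta.$$
Thus each replacement adds at most $C\tau^2\Lambda^2/T^2$ to (5.7). ∎

*Proof of Theorem 5.1.* Since $\mathcal Y$ contains a positive vector, $w_t^y>0$. The optimality condition in Step 2 reads $\nu_t-F(w_t)\in\partial r(w_t^x)\times\partial g(w_t^y)$. By convexity,
$$S(w_t^x,y)-S(x,w_t^y)\le\langle\nu_t,w_t-z\rangle\qquad\text{for all }z=(x,y)\in\mathcal X\times\mathcal Y.$$
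Averaging with the weights $\lambda$ shows that any output satisfies (5.2).

Now suppose that all $T$ tests fail. Take $t,z^+,u,v$ from Lemma 5.2, and write $(a,b):=w_t-z_t$. Then $a\in E_{t+1}$. Since $z^+$ satisfies the $t$-th cut, the three-point identity gives
$$
\delta\le\beta\big[D(z^+,z_t)-D(z^+,w_t)-D(w_t,z_t)\big]+\langle F(w_t)-F(z_t),w_t-z^+\rangle. \tag{5.8}
$$

By smoothness,
$$F(w_t)-F(z_t)=\big(J(x_t)^\top b+e_1,\ -J(x_t)a-e_2\big),$$
where $\|e_1\|\le\bar L\|a\|$ and $\|e_2\|_\infty\le\frac12\bar L\|a\|^2$. Also $w_t-z^+=(a+u,b+v)$ and $\|b+v\|_1\le2$. Hence the last term of (5.8) is at most
$$\langle b,J(x_t)u\rangle-\langle v,J(x_t)a\rangle+2\bar L\|a\|^2+\bar L\|a\|\|u\|.$$

The entries of $b$ sum to zero, as do those of $v$, and $a,u\in E_{T+1}$. By (5.4), replacing $J(x_t)$ by $A$ therefore costs at most
$$\bar L(\|x_t\|+1)\big(\|b\|_1\|u\|+\|v\|_1\|a\|\big).$$
Lemma 5.1 and (5.3) give $\|x_t\|+1\le3\sqrt\Lambda$. By (2.1), all the terms containing $\bar L$ sum to at most
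$$8\bar L\sqrt\Lambda\,\big[D(w_t,z_t)+\vartheta\big]\le\tfrac\beta2\big[D(w_t,z_t)+\vartheta\big].$$
Thus (5.8) implies
$$
\delta\le\tfrac32\beta\vartheta+\Big[\langle b,Au\rangle-\tfrac\beta2\mathrm{KL}(w_t^y\|y_t)\Big]+\Big[-\langle v,Aa\rangle-\tfrac\beta4\|a\|^2\Big].
$$

We have $2\|Au\|_\infty\le2\sqrt{8\vartheta}\le\beta$. So (2.2), with $\theta=2Au/\beta$, bounds the first bracket by $\frac2\beta\sum_iy_{t,i}(Au)_i^2$. Since $a\in E_{t+1}$, the second bracket is at most $\|P_{t+1}A^\top v\|^2/\beta$. Lemma 5.2 now gives
$$\delta\le\frac{21\beta\Lambda}T+\frac{C\tau^3\Lambda^2}{\beta T^2}\le C_0\Lambda^{3/2}\Big(\frac{\bar L}T+\Big(\frac\tau T\Big)^{3/2}\Big),$$
which contradicts the hypothesis. ∎

## 6. Lower bounds on the primal and dual BPP complexities.

We give the algorithm stronger oracles than those of Section 1.4. A *primal query* returns the minimizer of $r+\varphi$, and a *dual query* returns the minimizer of $g+\varphi$. In each query the algorithm chooses any continuous, strictly convex function $\varphi$. This includes BPPs with arbitrary distance generating functions.

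We treat two geometries together.

- **$p=1$:** Assumptions 1.1 and 1.2 hold with $L=\gamma$.
- **$p=2$:** $\mathcal Y$ lies in the Euclidean unit ball, and $\Phi(x,y)=\phi_0(x)+\langle y,\mathsf Ax\rangle$. Here $\nabla\phi_0$ is $\gamma$-Lipschitz and $\|\mathsf A\|_{\rm op}\le G$.

**Theorem 6.1.** *There is an absolute constant $c_0>0$ with the following property. Let $p\in\{1,2\}$, let $\varepsilon\le c_0\min\{G,\sqrt{\gamma\Delta_q}\}$, and let $\bar T\ge1$. Put*
$$T_p:=c_0\,\frac{\gamma\Delta_q}{\varepsilon^2}\Big(\frac G\varepsilon\Big)^{2p/(p+2)}.$$
*There is a finite family of instances in geometry $p$, with $x_1=0$ and dimensions polynomial in $\bar T$ and $T_p$, that share one quadratic function $\Phi$.*

*Consider any randomized algorithm that knows $\Phi$ and makes at most $\bar T$ queries. Suppose that in every run it makes fewer than $T_p$ primal queries or fewer than $T_p$ dual queries. Then, on some instance in the family, it returns an $\varepsilon$-NS point with probability at most $1/4$.*

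In particular, no polynomial increase in one BPP count can lower the exponent of the other.

### 6.1. Construction of the hard instances.

Fix positive integers $N,m,B$, and put
$$H:=Nm,\quad K:=20\sqrt m\,(2m)^{1/p},\quad \bar R:=40\sqrt H,\quad \sigma:=\frac1{m+1},\quad\sigma':=\frac1{6K\sqrt m}.$$

The variable $x$ consists of *rows* in $\mathbb R^B$, arranged in $N$ stages:
$$e_1,u_{1,1},v_{1,1},\dots,u_{1,m},v_{1,m},a_1,\quad\dots,\quad e_N,u_{N,1},v_{N,1},\dots,u_{N,m},v_{N,m},a_N. \tag{6.1}$$
One position in each row is *marked*, uniformly and independently. Let $\hat e_k$ and $\hat a_k$ be the marked entries of $e_k$ and $a_k$. Let $\hat u_{k,l}$ and $\hat v_{k,l}$ be the marked entries of $u_{k,l}$ and $v_{k,l}$ multiplied by $\sqrt m$. Put $\hat a_0:=6$ and $\zeta:=(e,u,v)$.

The set $\mathcal X$ consists of all $x\in[0,6]^d$ with $\|x\|\le\bar R$ that satisfy the *primal links*
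$$\hat u_{k,1}\ge\hat e_k-\sigma,\qquad\hat u_{k,l+1}\ge\hat v_{k,l}-\sigma\ \ (l<m),\qquad\hat a_k\ge\hat v_{k,m}-\sigma. \tag{6.2}$$

The dual variable $y=(y^u,y^v)$ has the same shape and the same marks as $(u,v)$. Its marked entries are denoted by hats and are not rescaled. The set $\mathcal Y$ consists of all $y\ge0$ with $\|y\|_p\le1$ that satisfy the *dual links*
$$\hat y^v_{k,l}\ge\hat y^u_{k,l}-\sigma'. \tag{6.3}$$
For $p=1$, we append a slack coordinate to place $\mathcal Y$ in a simplex. It then contains the uniform vector.

Let $\psi(s):=\int_{-\infty}^s(1-|t-3|)_+\,dt$. Thus $\psi=0$ on $(-\infty,2]$, $\psi=1$ on $[4,\infty)$, and $0\le\psi'\le1$. Define
$$
\phi(x):=-\sum_{k=1}^N\Big[\tfrac{121}2(\hat a_k-1)_+^2+\psi(\hat a_k)\hat a_{k-1}+20\hat e_k\big(\psi(\hat a_{k-1})-\psi(\hat a_k)\big)\Big].
$$
Each variable occurs in at most two summands. Hence $\nabla\phi$ is $\Gamma$-Lipschitz on $[0,6]^d$ for an absolute constant $\Gamma\ge1$. Writing $\iota$ for indicator functions, set
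$$r:=\phi+\tfrac\Gamma2\|\cdot\|^2+\iota_{\mathcal X},\qquad g:=\iota_{\mathcal Y},$$
$$\Phi(x,y):=\tfrac12\|\zeta\|^2-\tfrac\Gamma2\|x\|^2+K\big(\langle y^u,u\rangle-\langle y^v,v\rangle\big).$$

Then $r$ is convex, and $\Phi$ does not depend on the marks. The regularity conditions hold with $\gamma=L=\Gamma$ and $G=\sqrt2K$. On $\mathcal X$,
$$q(x)=\phi(x)+\tfrac12\|\zeta\|^2+K\Pi(\zeta),\qquad\Pi(\zeta):=\max_{y\in\mathcal Y}\ \langle y^u,u\rangle-\langle y^v,v\rangle\ge0. \tag{6.4}$$
In particular, $q(0)=0$ and $q^*\ge-CN$.

### 6.2. Location of the near-stationary points.

**Lemma 6.1.** *If $x\in\mathcal X$ has $\hat a_N<2$, then some feasible direction $\dot x\ne0$ satisfies $q'(x;\dot x)\le-\frac12\|\dot x\|$. Consequently, every $\frac14$-NS point has $\hat a_N\ge1$.*

*Proof.* Let $q'$ denote the directional derivative of the formula in (6.4). It is sublinear in the direction. Omitting the terms indexed by $N+1$, we have
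$$
\frac{\partial\phi}{\partial\hat a_k}\le-121(\hat a_k-1)_++120\psi'(\hat a_k)-\psi(\hat a_{k+1})\le0. \tag{6.5}
$$
We first ignore the constraint $\|x\|\le\bar R$. We find a direction that is feasible for the remaining constraints and satisfies
$$q'(x;\dot x)\le-\tfrac12(\|\dot x\|+1),\qquad\langle x,\dot x\rangle\le36. \tag{6.6}$$

*Case 1: for some $k\ge1$, either $2\le\hat a_k<6$, or $\hat a_k<2$ and $\hat a_{k+1}=6$.* Let $\dot x$ be the unit vector that increases $\hat a_k$. By (6.5), $q'(x;\dot x)\le-1$, so (6.6) holds.

*Case 2: otherwise.* There is then $j\in\{1,\dots,N\}$ with $\hat a_k=6$ for $k<j$ and $\hat a_k<2$ for $k\ge j$. With $a$ fixed, (6.4) equals a constant plus the $1$-strongly convex function
$$\Psi(\zeta):=\tfrac12\|\zeta\|^2-20\hat e_j+K\Pi(\zeta).$$

Consider the dual point with weight $(2m)^{-1/p}$ on each marked dual entry of stage $j$ and zero elsewhere. It lies in $\mathcal Y$. Using this point and summing the links (6.2), we get
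$$K\Pi(\zeta)\ge20\sum_l(\hat u_{j,l}-\hat v_{j,l})\ge20(\hat e_j-\hat a_j-1).$$
Hence $\Psi(\zeta)\ge-60$.

Define $\zeta'$ by $\hat e_j=\hat u_{j,l}=\hat v_{j,l}=6$ for all $l$, with all other entries zero. Then $\|\zeta'\|^2=108$. By (6.3), $K\Pi(\zeta')\le6K\sqrt m\,\sigma'=1$. Hence $\Psi(\zeta')\le-65$.

Obtain $x'$ from $x$ by replacing $\zeta$ with $\zeta'$ and $\hat a_j$ with $6$. This point satisfies the box constraints and (6.2). Put $\dot x:=x'-x$ and $\varrho:=\|\zeta'-\zeta\|$, so that $\|\dot x\|\le6+\varrho$. By (6.5) and strong convexity,
$$q'(x;\dot x)\le-5-\tfrac12\varrho^2\le-\tfrac12(7+\varrho).$$
Moreover, $\langle x,\dot x\rangle\le\hat a_j(6-\hat a_j)+\frac14\|\zeta'\|^2\le36$. This proves (6.6).

If $\|x\|<\bar R$, the direction is feasible. Suppose that $\|x\|=\bar R$, and let $x^\circ$ be $x$ with its marked entries set to zero. There are at most $4H$ marked entries, so $\|x^\circ\|^2\ge\bar R^2-144H>38^2$.

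Shrinking $x^\circ$ preserves the box constraints and the links, and it does not increase $q$. Indeed, $\phi$ is unchanged, $\Pi$ is nondecreasing in $u$, and $\Pi$ does not depend on the unmarked entries of $v\ge0$. By (6.6), the direction $\dot x-x^\circ/\|x^\circ\|$ points strictly into the ball and has the required slope.

Finally, let $x$ be $\frac14$-NS, with proximal point $x^+$. Optimality gives $q'(x^+;\dot x)\ge-\frac14\|\dot x\|$ for all feasible directions. So $x^+$ has $\hat a_N\ge2$. Since $\|x-x^+\|\le1/(4\Gamma)$, the last claim follows. ∎

### 6.3. Proof of Theorem 6.1.

Cut the list (6.1) immediately before and after each $v$-row. This produces $2H+1$ groups. The even-numbered groups are the single $v$-rows, and the last group is $a_N$.

*Simulated oracles.* We run the algorithm against a simulator that keeps a level $s$, initially $0$. The marks in groups $1,\dots,s$ are called *exposed*.

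- On a primal query, the simulator increases $s$ by one if $s$ is even. It drops every link (6.2) that involves an unexposed mark, and replaces every unexposed $\hat a_k$ by $0$ in $\phi$. It then answers for the resulting convex function.
- On a dual query, it increases $s$ by one if $s$ is odd. It drops every link (6.3) that involves an unexposed mark, and answers for the resulting set.

If $\hat e_k$ is unexposed in a primal query, then so are $\hat a_{k-1}$ and $\hat a_k$, and $\hat e_k$ disappears from $\phi$. Thus the answers use only exposed marks. We may therefore draw each mark when it becomes exposed. Given the simulated history, the unexposed marks are independent and uniform.

*Agreement with the true oracles.* Call a primal answer *safe* if all its unexposed hatted variables are smaller than $\sigma$. Call a dual answer *safe* if all its unexposed marked entries are smaller than $\sigma'$.

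By the parity rule, the variable on the right-hand side of every dropped link is unexposed. All variables are nonnegative, so a safe answer satisfies the dropped links. Near a safe primal answer, the modified and original functions $\phi$ also coincide, since every unexposed $\hat a_k$ is below $1$. A safe answer is therefore a local minimizer of the true query problem. By strict convexity, it is the true answer.

Simulated primal answers have norm at most $\bar R$, and simulated dual answers have norm at most $1$. In each row, the number of positions that would violate safety is thus at most
$$B_0:=\max\{m\bar R^2/\sigma^2,\ 1/\sigma'^2\}.$$
There are at most $4H$ rows. Hence some answer is unsafe with probability at most $4H\bar TB_0/B$. Outside this event, the simulated and true runs coincide.

*The output.* Reaching level $2H+1$ takes $H+1$ primal queries and $H$ dual queries. If either kind is used fewer than $H$ times, the mark of $a_N$ remains unexposed.

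An output of norm at most $\bar R$ has at most $\bar R^2\le B_0$ entries that are at least $1$. So, in the simulation, the probability that such an output has an unexposed $\hat a_N\ge1$ is at most $B_0/B$.

Take $B:=\lceil16H(\bar T+1)B_0\rceil$, which is polynomial in $\bar T$ and $H$. By Lemma 6.1, the true output is $\frac14$-NS with probability at most $1/4$, averaged over the marks. The same bound then holds for some fixed choice of marks.

*Scaling.* Let $\rho:=4\Gamma\varepsilon/\gamma$, and replace $\Phi(x,y)$ and $r(x)$ by $4\varepsilon\rho\,\Phi(x/\rho,y)$ and $4\varepsilon\rho\,r(x/\rho)$. The curvature constant becomes $\gamma$, and the $\varepsilon$-NS points correspond to the former $\frac14$-NS points. The initial gap is at most $CN\varepsilon^2/\gamma$, and the coupling constant is at most $C\varepsilon m^{1/2+1/p}$.

Take the largest $N$ and $m$ for which these two bounds do not exceed $\Delta_q$ and $G$, respectively. If $c_0$ is small enough, then $N,m\ge1$ and $T_p\le H=O(T_p)$. ∎

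## 7. Conclusion and future work.

For couplings that are affine in the dual variable, the BPP complexity of (1.1) has exponent $3$ in the Euclidean geometry and exponent $8/3$ in the entropic geometry. The choice of geometry thus changes the rate itself. Three questions remain open.

First, our results concern oracle calls. Computing the centers requires many auxiliary convex programs, and we make no claim of a better running time. It would be useful to find a cheaper center with the stability in Lemma 5.2.

Second, Theorem 4.1 allows nonlinear dependence on $y$ only through $g$. We do not know whether the exponent $8/3$ holds for every coupling that is smooth and concave on the whole simplex.

Third, our bounds match up to logarithms when $L/\gamma=O((G/\varepsilon)^{2/3})$. For larger ratios, the term $L\Delta_q\varepsilon^{-2}$ dominates, and we do not know whether it can be reduced to $\sqrt{\gamma L}\,\Delta_q\varepsilon^{-2}$ while keeping the other term.

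## Appendix A. Proofs of Lemmas 3.1–3.3.

**Proof of Lemma 3.1.** Let $\xi\sim N(0,\Sigma)$ and $\zeta\sim N(0,\Sigma'-\Sigma)$ be independent. Put $z:=z_Q(\xi)$ and $z':=z_{Q'}(\xi+\zeta)$. Since $z'\in Q$, optimality of $z$ gives $\langle\xi-\nabla\omega(z),z'-z\rangle\le0$. Therefore
$$D(z',z)\le H_Q(\xi)-H_{Q'}(\xi+\zeta)+\langle\zeta,z'\rangle.$$
By joint convexity, $D(s',s)\le\mathbb ED(z',z)$. It remains to bound $\mathbb E\langle\zeta,z'\rangle$.

Fix vectors $\xi_0$ and $v$, and consider the Lipschitz curve $z(t):=z_{Q'}(\xi_0+tv)$. Adding the optimality conditions at $t$ and $t'$ gives
$$\langle\nabla\omega(z(t'))-\nabla\omega(z(t)),z(t')-z(t)\rangle\le(t'-t)\langle v,z(t')-z(t)\rangle.$$
Divide by $(t'-t)^2$ and let $t'\to t$. At almost every $t$, we obtain $\dot z^\top W(z^y)^{-1}\dot z\le\langle v,\dot z\rangle$. The Cauchy–Schwarz inequality then gives
$$\langle v,\dot z\rangle\le v^\top W(z^y)v.$$

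Write $\zeta=\sum_jN_jv_j$, where the $N_j$ are independent standard normal variables and $\sum_jv_jv_j^\top=\Sigma'-\Sigma$. Gaussian integration by parts in each $N_j$ yields
$$\mathbb E\langle\zeta,z'\rangle\le\sum_j\mathbb E\big[v_j^\top W(z'^{\,y})v_j\big]=\operatorname{tr}\big[(\Sigma'-\Sigma)W(s'^{\,y})\big].$$
The equality holds because $W$ is affine. ∎

**Proof of Lemma 3.2.** Write $\xi=\Sigma^{1/2}N$, where $N$ is a standard normal vector. Since $\nabla H_Q=z_Q$, integration by parts gives
$$\Sigma^{1/2}\big(s(Q,\Sigma)-s(Q',\Sigma)\big)=\mathbb E[NY].$$
We have $Y\ge0$. Hence, for each unit vector $v$,
$$\mathbb E[\langle v,N\rangle Y]\le\rho\,\mathbb EY+\mathbb E\big[(\langle v,N\rangle-\rho)_+Y\big].$$
Shifting the Gaussian density shows that $\mathbb E(\langle v,N\rangle-\rho)_+^2\le e^{-\rho^2/2}$. Apply the Cauchy–Schwarz inequality and maximize over $v$. ∎

**Proof of Lemma 3.3.** Let $\tau:=\lceil\log_2T\rceil$. For $0\le j<\tau$, let $\mathcal I_j$ consist of the intervals $[1+k2^j,\,1+(k+1)2^j]$, with integer $k\ge0$, that lie in $[1,T]$. For $I=[t,t']$, put $d_I:=\sqrt{y_{t'}}-\sqrt{y_t}$. The sequence $U_t$ is nondecreasing, so (2.1) gives
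$$\sum_{I\in\mathcal I_j}\|d_I\|^2\le U_T-U_1\qquad\text{for each }j.$$

By the binary expansion of $t-1$, the vector $\sqrt{y_t}-\sqrt{y_1}$ is a sum of vectors $d_I$, at most one from each level. For every $t$ and $i$, it follows that
$$y_{t,i}\le2y_{1,i}+2\tau\sum_{j<\tau}\sum_{I\in\mathcal I_j}d_{I,i}^2.$$
Maximize over $t$ and sum over $i$. ∎

## References

[1] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

[2] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke. Chasing nested convex bodies nearly optimally. *SODA*, 2020.

[3] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[4] A. Chambolle, T. Pock. On the ergodic convergence rates of a first-order primal-dual algorithm. *Math. Program.*, 2016.

[5] D. Drusvyatskiy, C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. *Math. Program.*, 2019.

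[6] K.-H. Giang-Tran, S. Shafiee, N. Ho-Nguyen. Projection-free algorithms for minimax problems. arXiv:2603.29870, 2026.

[7] I. Karmarkar, L. O'Carroll, A. Sidford. Solving zero-sum games with fewer matrix-vector products. *FOCS*, 2025.

[8] I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

[9] G. Kornowski, O. Shamir. The oracle complexity of simplex-based matrix games. *COLT*, 2025.

[10] C. Lemaréchal, A. Nemirovskii, Y. Nesterov. New variants of bundle methods. *Math. Program.*, 1995.

[11] H. Li, Y. Tian, J. Zhang, A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. *NeurIPS*, 2021.

[12] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

[13] D. Martínez-Rubio, B. Bullins, C. Guzmán, M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. Preprint, 2026 (cited from memory).

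[14] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 2004.

[15] S. Pan, T. Zheng, J. Li. Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235, 2026.

[16] M. V. Solodov, P. Tseng. Modified projection-type methods for monotone variational inequalities. *SIAM J. Control Optim.*, 1996.

[17] K. K. Thekumparampil, P. Jain, P. Netrapalli, S. Oh. Efficient algorithms for smooth minimax optimization. *NeurIPS*, 2019.

[18] K. K. Thekumparampil, P. Jain, P. Netrapalli, S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank–Wolfe method. *NeurIPS*, 2020.

[19] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[20] Q. Wu, Z. Gu, J. Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233, 2026.

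[21] R. Zhao. A primal-dual smoothing framework for max-structured non-convex optimization. *Math. Oper. Res.*, 2024. arXiv:2003.04375.
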